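# The price of trimming in inverse probability weighted linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Units with small response probabilities are often discarded before a regression is fitted by inverse probability weighting. We ask how close discarding units can come to weighting them efficiently. The setting is a correctly specified linear quantile model with $d$ regressors and outcomes missing at random, in which the response probability times the error density varies by a factor of at most $\kappa$. Trimming rules may be randomized and may use the true population quantities, and they are judged by the worst-case ratio of asymptotic variances. For $d\ge2$, the best threshold rule leaves the Kantorovich bound $(\kappa+1)^2/(4\kappa)$ of the untrimmed estimator unchanged. In contrast, for one prescribed prediction and fixed $d\ge2$, the best unrestricted rule has exact order $\kappa^{\gamma_d}$, where $\gamma_d=(3^{d-1}-1)/(2\cdot3^{d-1}-1)<1/2$. If one rule must serve all predictions, we obtain upper and lower bounds whose exponents are both $1-(2d)^{-1/2}+O(1/d)$. We also solve the case $d=1$ exactly for $\kappa\ge4$, and prove the dimension-free bound $16\kappa^{2/3}$ for one prediction.

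**Key words and phrases:** Inverse probability weighting, Kantorovich inequality, Limited overlap, Quantile regression, Relative efficiency.

## 1. Introduction

Inverse probability weighting (IPW) is a standard correction for nonresponse, and its variance is large when some response probabilities are small. A common remedy is to trim the sample. For an average treatment effect, Crump et al. (2009) showed that the subpopulation of smallest variance is described by a threshold. Inference after trimming was studied by Yang and Ding (2018) and Ma and Wang (2020), and Khan and Ugander (2022) developed thresholds that account for heteroscedasticity. The competing remedy keeps every unit and changes the weights, as with the overlap weights of Li, Morgan and Zaslavsky (2018). These optimality results concern an average.

Xiong et al. (in press) carry trimming over to conditional quantile estimation. They derive a threshold for the response probability from a scalar variance bound, and then fit and average quantile regressions on the retained units. The variance of a regression, however, is a sandwich matrix, which depends on where the retained units lie in the regressor space. To isolate this effect, consider a correctly specified candidate

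$$Q_\tau(y\mid w)=x^\top\beta,\qquad x=x(w)\in\mathbb R^d, \tag{1.1}$$

where $w$ collects the fully observed covariates. How much of the efficiency lost by IPW can be recovered by the best choice of units?

Without trimming, the worst-case loss is the classical Kantorovich bound for least squares (Magness and McGuire (1962); see Bloomfield and Watson (1975) for generalized variances). It grows linearly in the range $\kappa$ defined below. It is known that deleting observations can improve least squares under heteroscedasticity (Meng and Xie (2014)). We are not aware of a worst-case bound for the best deletion that improves on the Kantorovich bound.

This paper makes three contributions. (i) We find the worst case of threshold rules, which is logarithmic in $\kappa$ for $d=1$ and equals the Kantorovich bound for $d\ge2$. (ii) For one prediction, we find the exact order in $\kappa$ of the best rule in every fixed dimension, and give a weaker bound that is free of the dimension. (iii) We show that most of this gain is lost, for large $d$, when a single rule must serve every prediction.

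Section 2 states the main results, and Section 3 gives the dimension-free construction. Section 4 works out an example, and Section 5 concludes. All proofs are in the supplementary materials that follow the references.

## 2. Methodology and main results

Let $(w_i,y_i,r_i)$, $i=1,\dots,n$, be independent copies of $(w,y,r)$, where $y$ is observed when $r=1$. Write $\pi=\Pr(r=1\mid w)$, and let $f=f(w)$ be the conditional density of $y-x^\top\beta$ at zero. We use the following conditions.

(C.1) Model (1.1) holds, and $y$ and $r$ are independent given $w$.

(C.2) $E(xx^\top)$ is finite and nonsingular, and $\pi$ and $f$ are bounded away from zero. The conditional error densities are uniformly bounded and equicontinuous at zero.

(C.3) $\sup(\pi f)\le\kappa\inf(\pi f)$.

Conditions (C.1)–(C.2) give the usual normal limit, with the same target $\beta$ on every subpopulation. Condition (C.3) measures overlap. If $f$ is constant, it holds whenever $\pi\ge1/\kappa$.

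A *trimming rule* is a measurable function $\theta(w)\in[0,1]$. Unit $i$ is kept ($\delta_i=1$) with probability $\theta(w_i)$, independently of $(y_i,r_i)$ given $w_i$. With $\rho_\tau$ the check loss, the estimator is

$$\hat\beta_\theta=\arg\min_b\sum_{i=1}^n\frac{\delta_ir_i}{\pi(w_i)}\rho_\tau(y_i-x_i^\top b).$$

Put

$$G=E(\theta fxx^\top),\qquad H=E(\theta\pi^{-1}xx^\top),\qquad J=E(\pi f^2xx^\top).$$

For nonsingular $G$, the asymptotic covariance of $\hat\beta_\theta$ is $\tau(1-\tau)G^{-1}HG^{-1}$. The best weighting of the respondents gives $\tau(1-\tau)J^{-1}$ (Koenker (2005), Chapters 4–5). For the prediction $c^\top\beta$, $c\ne0$, we therefore compare

$$V_c(\theta)=m^\top Hm\quad\text{where }Gm=c,\qquad\text{with}\qquad V_c^*=c^\top J^{-1}c. \tag{2.1}$$

We set $V_c(\theta)=\infty$ if $Gm=c$ has no solution. Admitting singular $G$ does not change $\inf_\theta V_c(\theta)$; see Part A of the supplementary materials. Define

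$$R_d(\kappa)=\sup\,\sup_c\,\inf_\theta\frac{V_c(\theta)}{V_c^*},\qquad \bar R_d(\kappa)=\sup\,\inf_\theta\,\sup_c\frac{V_c(\theta)}{V_c^*},$$

where the outer suprema run over all models satisfying (C.1)–(C.3).

**Remark 1.** Randomization is unnecessary when the law of $w$ has no atoms. In that case, for any finitely many integrable functions $g_j$, some set $A$ satisfies $E(I_Ag_j)=E(\theta g_j)$ for all $j$ (Dvoretzky, Wald and Wolfowitz (1951)).

**Remark 2.** With $f=1$ and error variance $1/\pi$, (2.1) compares ordinary least squares on a subpopulation with generalized least squares on the whole population. All our theorems apply to that comparison.

### 2.1 Threshold rules

Let $R_d^{\rm thr}(\kappa)$ be defined as $R_d(\kappa)$, with the infimum restricted to the rules $I(\pi f\ge t)$.

**Theorem 1.** *Under conditions* (C.1)–(C.3)*:*

(i) *For $\kappa\ge4$, $R_1(\kappa)=R_1^{\rm thr}(\kappa)=\frac32+\frac12\log(\kappa/4)$.*

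(ii) *For $d\ge2$ and $\kappa\ge1$, $R_d^{\rm thr}(\kappa)=(\kappa+1)^2/(4\kappa)$.*

For one parameter, thresholding reduces a linear loss to a logarithmic one. With two parameters, its worst case is that of no trimming at all. The example behind (ii) has constant $f$, so the lower bound also covers thresholds on $\pi$ alone.

### 2.2 Optimal trimming for one prediction

**Theorem 2.** *Under conditions* (C.1)–(C.3)*, for $d\ge2$ and $\kappa\ge1$,*

$$\frac{\kappa^{\gamma_d}}{8d}\le R_d(\kappa)\le C_d\,\kappa^{\gamma_d},\qquad \gamma_d=\frac{3^{d-1}-1}{2\cdot3^{d-1}-1},$$

*where $C_d$ depends only on $d$.*

The exponents are $2/5,\ 8/17,\ 26/53,\dots$, and they increase to $1/2$. In any fixed dimension, the best rule thus loses less, in order, than the square root of the Kantorovich bound.

The rule that we construct retains poorly observed units only in a thin slab around a hyperplane $m^\top x=0$. By (2.1), such units add little variance, provided that $m$ solves $Gm=c$. The difficulty is that $G$ itself depends on the slab. We resolve this by interpolating prescribed small values at $d$ random units and then conditioning on the interpolant $m$.

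### 2.3 One rule for all predictions

**Theorem 3.** *Under conditions* (C.1)–(C.3)*, for $d\ge4$ and $\kappa\ge1$,*

$$C_d^{-1}\,\kappa^{1-1/(\sqrt{2d-2}-1)}\le\bar R_d(\kappa)\le C_d\,\kappa^{1-1/(\sqrt{2d}+2)}.$$

Both exponents are $1-(2d)^{-1/2}+O(1/d)$. Trimming once and then predicting everywhere still improves on the Kantorovich bound by a power of $\kappa$, but this power vanishes as $d$ grows. The retained set must now be thin in many directions at once, and each direction costs a share of the sample.

## 3. Removing the dependence on the dimension

The constants above depend on $d$. The next construction, stated for the population, avoids this. It gives each unit a budget $\omega$ for its accumulated influence, and retains the unit less often as the budget is spent. Each step is an asymmetric least squares problem (Newey and Powell (1987)), and the update is modelled on Bregman iteration (Osher et al. (2005)). Units with $x=0$ are discarded.

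**Algorithm 1: Trimming for a prescribed prediction**

*Input:* Contrast $c$. Tolerance $\eta>0$. Number of steps $K$.

1. Set $\omega=\pi f|x^\top J^{-1}c|+\eta|x|$ and $A_0=0$. For a function $A(w)$, write
$$\theta_{A,m}=\tfrac12\{1-\operatorname{sgn}(m^\top x)A/\omega\},\qquad F_A(m)=E\{f\theta_{A,m}(m^\top x)^2\}.$$
2. For $k=0,\dots,K-1$, let $m_k$ maximize $2c^\top m-F_{A_k}(m)$, and set
$$\theta_k=\theta_{A_k,m_k},\qquad A_{k+1}=A_k+\theta_km_k^\top x/(2K).$$

*Output:* The rule $\theta_k$ with the smallest $V_c(\theta_k)$.

**Theorem 4.** *Under conditions* (C.1)–(C.3)*, for each $\eta>0$ and all sufficiently large $K$, the output of Algorithm 1 satisfies $V_c(\theta)\le16\kappa^{2/3}E(\omega^2/\pi)$. Consequently, $R_d(\kappa)\le16\kappa^{2/3}$ for every $d$.*

## 4. Example

Let $f=1$ and $c=(1,1)^\top$. A fraction $1/(\kappa+1)$ of the population has $\pi=1$ and $x=(0,1)^\top$. The rest has $\pi=1/\kappa$ and $x=(1,\xi/\sqrt\kappa)^\top$, with $\xi$ uniform on $[-1,1]$. Keep the first group, and those units of the second with $|\xi|\le t$. Then

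$$\frac{V_c(\theta)}{\kappa+1}=\frac1t+\frac{1+\kappa t^3/3}{(1+t^3/3)^2},\qquad \frac{V_c^*}{\kappa+1}=1+\frac1{1+1/(3\kappa)}.$$

The only threshold rule that identifies $c^\top\beta$ corresponds to $t=1$, and its variance ratio has order $\kappa$. The slab with $t=\kappa^{-1/4}$ has a ratio of order $\kappa^{1/4}$. For $\kappa=100$, the two ratios are $10.2$ and $2.6$.

## 5. Conclusion

In regression, the location of a unit matters for trimming as well as its response probability. We have determined the resulting worst-case order for one prediction in every fixed dimension, and the exponent for simultaneous prediction up to $O(1/d)$.

Three questions remain. First, the best exponent that holds uniformly in $d$ lies between $1/2$ and $2/3$ by Theorems 2 and 4, and we have not determined it. Second, our rules use $\pi$, $f$ and the covariate law, and the effect of estimating these is not studied. Third, if (1.1) fails, trimming changes the target, so bias must enter the comparison.

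## References

Bloomfield, P., Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* **62**, 121–128.

Crump, R. K., Hotz, V. J., Imbens, G. W., Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* **96**, 187–199.

Dereziński, M., Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research* **19**, 1–39.

Dvoretzky, A., Wald, A., Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* **1**, 59–74.

Khan, S., Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171.

Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

Li, F., Morgan, K. L., Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* **113**, 390–400.

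Ma, X., Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* **115**, 1851–1860.

Magness, T. A., McGuire, J. B. (1962). Comparison of least squares and minimum variance estimates of regression parameters. *Annals of Mathematical Statistics* **33**, 462–470.

Meng, X.-L., Xie, X. (2014). I got more data, my model is more refined, but my estimator is getting worse! Am I just dumb? *Econometric Reviews* **33**, 218–250.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55**, 819–847.

Osher, S., Burger, M., Goldfarb, D., Xu, J., Yin, W. (2005). An iterative regularization method for total variation-based image restoration. *Multiscale Modeling and Simulation* **4**, 460–489.

Xiong, W., Deng, D., Zhang, W., Wang, D. (in press). Adaptive estimation for high-dimensional quantile regression with misspecification and nonresponse. *Statistica Sinica*, doi:10.5705/ss.202024.0351.

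Yang, S., Ding, P. (2018). Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. *Biometrika* **105**, 487–493.

# Supplementary materials

## Part A. Reductions and lemmas

Below, $C$ denotes positive constants depending only on $d$, and the $e_i$ are coordinate vectors.

Let $P$ be the law of $w$. Put $d\mu=\pi f^2dP$ and $s=\sup(\pi f)/(\pi f)\in[1,\kappa]$. Up to constants that cancel in $V_c$,

$$J=\int xx^\top d\mu,\qquad G=\int\theta s\,xx^\top d\mu,\qquad H=\int\theta s^2xx^\top d\mu.$$

Conversely, every such pair $(\mu,s)$ arises, up to the scale of $\mu$, from $f=1$, $\pi=1/s$ and $dP\propto s\,d\mu$. A subscript, as in $J_T$, restricts the integral to a set $T$.

The ratio $V_c/V_c^*$ is unchanged by scaling $\mu$, and by applying one invertible linear map to $x$ and $c$. It is also unchanged by *rescaling units*, that is, by replacing $(x,d\mu)$ with $(x/g,g^2d\mu)$ for a positive function $g$. Units with $x=0$ can be dropped.

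Suppose that a function $b$ and a vector $m$ satisfy

$$b\,m^\top x\ge0,\qquad |b|\le s|m^\top x|,\qquad \int bx\,d\mu=c. \tag{A.1}$$

Then $\theta=b/(s\,m^\top x)$, with $0/0=0$, is a rule with $Gm=c$ and $V_c(\theta)=\int sb\,m^\top x\,d\mu$. Conversely, any rule with $Gm=c$ gives such a function $b=\theta s\,m^\top x$. In particular $V_c(\theta)\ge\int b^2d\mu\ge V_c^*$, by the Cauchy–Schwarz inequality.

If $G$ is singular and $Gm=c$, consider $\theta_t=(1-t)\theta+t$. Let $G_1$ be the matrix of the rule $1$, and put $m'=m/(1-t)$. The solution $m_t$ for $\theta_t$ minimizes $(1-t)(v-m')^\top G(v-m')+tv^\top G_1v$, whose value at $m'$ is $O(t)$. Hence $m_t$ is bounded and $G^{1/2}(m_t-m)\to0$, so that $V_c(\theta_t)\to V_c(\theta)$ as $t\to0$.

The first lemma is a pointwise form of a standard fact: for independent $w_1,\dots,w_k$, conditioning on the other variables $w_{-j}$ cannot decrease the mutual information between $w_j$ and any further variable.

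**Lemma 1.** *Let $\mathbf w=(w_1,\dots,w_k)$ have law $\nu_1\otimes\dots\otimes\nu_k$, and let $\mathcal E$ be an event of probability $a>0$. Let $h_j=h_j(w_j)>0$. To each $\mathbf w\in\mathcal E$ attach, measurably, a bounded Euclidean set $\mathcal C(\mathbf w)$ of volume at least $\prod_ih_i$. Suppose that, for every $j$ and $w_{-j}$, the union of these sets over $w_j$ lies in a set of volume at most $M_j\prod_{i\ne j}h_i$, where $M_j$ is a constant. Then there are a point $m$ and a probability measure $\mathbb Q$ on $\{\mathbf w\in\mathcal E:m\in\mathcal C(\mathbf w)\}$ whose $j$th marginal has $\nu_j$-density at most $4kM_j/(ah_j)$, for every $j$.*

*Proof.* Draw $\mathbf w$ conditionally on $\mathcal E$, and then draw $m$ uniformly from $\mathcal C(\mathbf w)$. The joint density $p$ is at most $1/(a\prod_ih_i)$. Put $p_j=\int p\,d\nu_j$. Then $q_j=p/p_j$ is the conditional density of $w_j$ given $(w_{-j},m)$, and

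$$E(h_jq_j)=\int\frac{h_jp^2}{p_j}\le\iint\frac{I(p_j>0)}{a\prod_{i\ne j}h_i}\,dm\prod_{i\ne j}d\nu_i\le\frac{M_j}{a}.$$

By Markov's inequality, the event $\mathcal G=\{q_j\le2kM_j/(ah_j)\text{ for all }j\}$ has probability at least $1/2$. Fix $m$ with $\Pr(\mathcal G\mid m)\ge1/2$, and let $\mathbb Q$ be the law of $\mathbf w$ given $m$ and $\mathcal G$. For every measurable $B$,

$$\Pr(w_j\in B,\ \mathcal G\mid w_{-j},m)\le\int_B\frac{2kM_j}{ah_j}\,d\nu_j.$$

Average over $w_{-j}$ given $m$, and divide by $\Pr(\mathcal G\mid m)$. ∎

The next proof averages exact fits through $d$ points. This device goes back to Jacobi and underlies volume sampling (Dereziński and Warmuth (2018)).

**Lemma 2.** *Let the population be a disjoint union $L\cup T$, with $1\le s\le s_0$ on $L$ and $\kappa_0/\Lambda\le s\le\kappa_0$ on $T$. Let $0<\epsilon'\le\epsilon\le1/2$ and $\epsilon\ge\Lambda/\kappa_0$. If $J^{-1}J_T$ has no eigenvalue in $(\epsilon',\epsilon)$, then for every $c$,*

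$$\inf_\theta\frac{V_c(\theta)}{V_c^*}\le C\left\{\sqrt{s_0}+\kappa_0^{1/2}(\epsilon')^{1/4}\epsilon^{-3/4}+\frac{\sqrt\Lambda}{\epsilon}\right\}.$$

*Proof.* **Step 1: coordinates.** Take $J=I$, $|c|=1$ and $J_T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_i\ge\epsilon$ for $i\le k$ and $\lambda_i\le\epsilon'$ for $i>k$. Divide the $i$th coordinates of $x$ and $c$ by $\max(\lambda_i,\epsilon)^{1/2}$, and then rescale units so that $|x|=1$.

Now $|c|\le\epsilon^{-1/2}$. The matrix $J_T$ is diagonal, with its first $k$ entries equal to $1$ and the others at most $\epsilon'/\epsilon$. The matrix $\epsilon J_L$ is diagonal, with entries at most $1$, and its last $d-k$ entries are at least $1/2$. Taking traces gives $1\le\mu(T)\le d$ if $k\ge1$, and $1/2\le\epsilon\mu(L)\le d$ if $k<d$.

Let $\nu_j$ be the normalized restriction of $\mu$ to $T$ for $j\le k$, and to $L$ for $j>k$. Set

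$$(M_j,n_j)=\begin{cases}\big(\max\{\sqrt{\epsilon'},\ \Lambda/(\kappa_0\sqrt\epsilon)\},\ 1\big),&j\le k,\\ (\sqrt\epsilon,\ 1/\epsilon),&j>k,\end{cases}\qquad h_j=\left\{\frac{M_j}{\sqrt\epsilon\,n_j\,s(w_j)}\right\}^{1/2}.$$

The assumptions give $\nu_j\le2\mu/n_j$ and $h_j\le M_j\le\sqrt\epsilon$.

**Step 2: a random basis.** Draw $w_j\sim\nu_j$ independently, and let $X$ have rows $X_j^\top=x(w_j)^\top$. The second moment matrices of the rows are diagonal. Expanding the determinant over permutations $\sigma$ therefore gives

$$E(\det X)^2=\sum_\sigma\prod_jEX_{j\sigma(j)}^2\ge(2d)^{-d}.$$

Also $|\det X|\le1$, and $EX_{ji}^2\le\epsilon'/\epsilon$ for $j\le k<i$. Hence there is an event $\mathcal E$ of probability at least $1/C$ on which $|\det X|\ge1/C$ and $|X_{ji}|\le C\sqrt{\epsilon'/\epsilon}$ for $j\le k<i$. On $\mathcal E$,

$$|X_{ji}|M_i\le CM_j\qquad\text{for all }i,j. \tag{A.2}$$

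Write $c=\sum_j\alpha_jX_j$, so that $|\alpha_j|\le C\epsilon^{-1/2}$. With $\operatorname{sgn}0=1$, define

$$\mathcal C(\mathbf w)=\{m:\ h_j\le\operatorname{sgn}(\alpha_j)\,m^\top X_j\le2h_j\text{ for all }j\}.$$

Its volume is $\prod_jh_j/|\det X|\ge\prod_jh_j$.

Let $D=\operatorname{diag}(M_j)$. By (A.2), $D^{-1}XD$ has bounded entries. Its determinant is $\det X$, so its inverse is bounded too. For $m\in\mathcal C(\mathbf w)$, the entries of $D^{-1}Xm$ are at most $2$ in absolute value, and hence $|m_i|\le CM_i$.

Fix $w_{-j}$ and one completion of it in $\mathcal E$, with $j$th row $X_j^0$. By (A.2), all the sets $\mathcal C(\mathbf w)$ with this $w_{-j}$ lie in

$$\{m:\ |m^\top X_i|\le2h_i\text{ for }i\ne j,\quad |m^\top X_j^0|\le CM_j\}.$$

This set has volume at most $CM_j\prod_{i\ne j}h_i$. Lemma 1 now provides $m$ and $\mathbb Q$.

**Step 3: the rule.** Let $b_j$ be the $\mu$-density of the signed measure $B\mapsto E_{\mathbb Q}\{\alpha_jI(w_j\in B)\}$, and put $b=\sum_jb_j$. Then $\int bx\,d\mu=c$. Each $b_j$ has the sign of $m^\top x$, vanishes unless $|m^\top x|\ge h_j$, and satisfies

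$$|b_j|\le\frac{CM_j}{\sqrt\epsilon\,n_jh_j}=Csh_j.$$

Thus $(b,Cm)$ satisfies (A.1). The resulting rule has

$$V_c(\theta)\le C\sum_jE_{\mathbb Q}\{s(w_j)|\alpha_j|h_j\}\le C\epsilon^{-3/4}\sum_jE_{\mathbb Q}\{s(w_j)M_j/n_j\}^{1/2}.$$

The indices $j>k$ give the first term of the claimed bound, and the indices $j\le k$ give the other two. ∎

If all eigenvalues of $J^{-1}J_T$ are at most $1/2$, discarding $T$ at most doubles $V_c^*$. Lemma 2 with $T$ empty, $\epsilon=\epsilon'=1/2$, $\Lambda=1$ and $\kappa_0=2$ then gives

$$\inf_\theta V_c(\theta)/V_c^*\le C\sqrt{s_0}. \tag{A.3}$$

## Part B. Proofs of the theorems

### B.1 Proof of Theorem 1

(i) Take $c=1$ and $d\nu=sx^2d\mu$. Then $V_c(\theta)=\int\theta s\,d\nu/(\int\theta\,d\nu)^2$ and $J=\int s^{-1}d\nu$. Scale $\nu$ so that the infimum of $V_c$ over threshold rules is $1$. The ratio to be bounded is then $J$. For $g>0$ and $t=\nu(s\le g)$,

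$$\int(g-s)_+\,d\nu\le gt-t^2\le g^2/4.$$

Let $\phi(s)=1/s$ on $[2,\kappa/2]$. On $[1,2]$ and on $[\kappa/2,\kappa]$, let $\phi$ be the chord of $1/s$. Continue the second chord to its zero at $3\kappa/2$, and set $\phi=0$ beyond it. Then $\phi$ is convex, $\phi(s)\ge1/s$ on $[1,\kappa]$, and $\phi(s)=\int(g-s)_+\phi''(dg)$.

The measure $\phi''$ has density $2g^{-3}$ on $[2,\kappa/2]$. It also has masses $1/4$, $2/\kappa^2$ and $2/\kappa^2$ at $2$, $\kappa/2$ and $3\kappa/2$. Therefore

$$J\le\int\frac{g^2}4\,\phi''(dg)=\frac12\log\frac\kappa4+\frac14+\frac18+\frac98.$$

For the lower bound, let the distribution of $s$ under $\nu$ have mass $1$ at $1$, density $1/2$ on $[2,\kappa/2]$, and mass $\kappa/2$ at $\kappa$. Then $J=\frac32+\frac12\log(\kappa/4)$. Among rules with $\int\theta\,d\nu=t$, the least value of $\int\theta s\,d\nu$ is

$$t\ \text{ on }[0,1],\qquad t^2\ \text{ on }[1,\kappa/4],\qquad \kappa t-3\kappa^2/16\ \text{ on }[\kappa/4,3\kappa/4].$$

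This is always at least $t^2$, so every rule has $V_c(\theta)\ge1$.

(ii) For $\theta=1$, use $V_c^*\ge(c^\top m)^2/(m^\top Jm)$ and the Kantorovich inequality to obtain

$$\frac{V_c(1)}{V_c^*}\le\frac{\int s^2(m^\top x)^2d\mu\int(m^\top x)^2d\mu}{\{\int s(m^\top x)^2d\mu\}^2}\le\frac{(\kappa+1)^2}{4\kappa}.$$

The case $\kappa=1$ is now clear, so let $1<\kappa'<\kappa$. Give the points $(x,s)=(e_1,1)$ and $(e_1,\kappa')$ masses $1$ and $1/\kappa'$. Give each $(e_i,\kappa)$, $i\ge2$, mass $1$, and take $c=e_1+\eta e_2$.

A threshold rule with finite variance must keep $e_2$, and so it keeps everything. Its variance is $(1+\kappa')/4+\eta^2$, while $V_c^*=\kappa'/(1+\kappa')+\eta^2$. Let $\eta\to0$ and $\kappa'\to\kappa$. ∎

### B.2 Proof of Theorem 2

Write $N=3^{d-1}$ and $\kappa=u^{2N-1}$, so that $\kappa^{\gamma_d}=u^{N-1}$.

**Upper bound.** By Theorem 1 we may assume $u\ge4$. The numbers $\epsilon_i=u^{1-3^i}/2$, $i\ge0$, satisfy

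$$\kappa^{1/2}\epsilon_{i+1}^{1/4}\epsilon_i^{-3/4}=\sqrt2\,\kappa^{\gamma_d}. \tag{B.1}$$

Put $s_0=\kappa/u^2$, so that $\sqrt{s_0}=u^{-1/2}\kappa^{\gamma_d}$. Let $L=\{s\le s_0\}$ and $T=\{s>s_0\}$. Take $J=I$ and $J_T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ in decreasing order. If $\lambda_1\le1/2$, use (A.3). Two cases remain.

*Case 1: $\lambda_2\ge1/2$.* At most $d-2$ eigenvalues are below $1/2$. Hence some interval $(\epsilon_{i+1},\epsilon_i)$ with $0\le i\le d-2$ contains none. Apply Lemma 2 to this interval with $\kappa_0=\kappa$ and $\Lambda=u^2$. This is permitted because

$$\epsilon_i\ge u^{1-N/3}/2\ge u^{3-2N}=\Lambda/\kappa.$$

Since $\sqrt\Lambda/\epsilon_i\le2u^{N/3}\le2u^{N-1}$, the bound follows from (B.1).

*Case 2: $\lambda_1>1/2>\lambda_2$.* For $l\ge0$, let $T_l=T\cap\{2^{-l-1}\kappa<s\le2^{-l}\kappa\}$, which is empty unless $2^l<u^2$. Since $\sum_l2^{-l/4}<10$, some $l$ satisfies

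$$\int_{T_l}x_1^2\,d\mu\ge a:=2^{-l/4}/20.$$

Discard $T\setminus T_l$, and put $J'=J_L+J_{T_l}$. For $v=(v_1,v_\perp)$ we have

$$|v_\perp|^2\le2v^\top J_Lv,\qquad \sqrt a\,|v_1|\le(v^\top J_{T_l}v)^{1/2}+|v_\perp|.$$

Hence $J'\succeq aI/6$, so the reduction multiplies $V_c^*$ by at most $6/a$.

If all eigenvalues of $J'^{-1}J_{T_l}$ are at most $1/2$, use (A.3) in the reduced population. Otherwise, write $\kappa_0=2^{-l}\kappa=u_0^{2N-1}$, and redefine the $\epsilon_i$ with $u_0$ in place of $u$. At most $d-1$ eigenvalues are below $1/2$, so some interval $(\epsilon_{i+1},\epsilon_i)$ with $0\le i\le d-1$ contains none.

As $u_0^N\ge\sqrt{s_0}\ge4$, we have $\epsilon_i\ge u_0^{1-N}/2\ge2/\kappa_0$. Lemma 2 applies with $\Lambda=2$, and its last two terms are at most $C\kappa_0^{\gamma_d}$. In either event, the ratio in the original population is at most

$$\frac Ca\big(\sqrt{s_0}+\kappa_0^{\gamma_d}\big)\le C2^{l/4}\big(u^{-1/2}+2^{-l\gamma_d}\big)\kappa^{\gamma_d}\le C\kappa^{\gamma_d},$$

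because $2^l<u^2$ and $\gamma_d\ge2/5$.

**Lower bound.** Number the coordinates $0,\dots,d-1$. Let $L$ consist of unit masses at $e_1,\dots,e_{d-1}$, with $s=1$. Let $T$ have mass $1$, with $s=\kappa$ and

$$x=e_0+\sum_{i=1}^{d-1}\sqrt{\lambda_i}\,\xi_ie_i,\qquad \xi\text{ uniform on }[-1,1]^{d-1}. \tag{B.2}$$

Then $J\succeq I$. Take $\lambda_i=u^{1-3^i}$ for $0\le i\le d-1$, and $c=(1,\dots,1)^\top$, so that $V_c^*\le d$.

Consider any rule with $Gm=c$. On $T$ put $b=\theta\kappa\,m^\top x$, and let $B=\int_T|b|\,d\mu$. The equation $Gm=c$ reads

$$\int_Tb\,d\mu=1,\qquad \theta(e_i)m_i+\sqrt{\lambda_i}\int_Tb\,\xi_i\,d\mu=1\quad(i\ge1).$$

Thus $B\ge1$. Moreover,

$$V_c(\theta)\ge\kappa\int_T|b|\,|m^\top x|\,d\mu\ge\int_Tb^2d\mu\ge B^2.$$

If $B\sqrt{\lambda_{d-1}}>1/2$, this gives $V_c(\theta)\ge u^{N-1}/4$.

Otherwise, let $i\ge1$ be the first index with $B\sqrt{\lambda_i}\le1/2$. Then $B>1/(2\sqrt{\lambda_{i-1}})$, and the $i$th equation forces $m_i\ge1/2$. On $T$, the variable $m^\top x$ therefore has a density bounded by $\lambda_i^{-1/2}$. For $t^2=B\sqrt{\lambda_i}/(2\kappa)$,

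$$\int_{T\cap\{|m^\top x|\le t\}}|b|\,d\mu\le\kappa t^2\lambda_i^{-1/2}=B/2.$$

Consequently,

$$V_c(\theta)\ge\frac{\kappa tB}2=(B/2)^{3/2}\kappa^{1/2}\lambda_i^{1/4}\ge\frac18\kappa^{1/2}\lambda_i^{1/4}\lambda_{i-1}^{-3/4}=\frac{u^{N-1}}8.\qquad∎$$

### B.3 Proof of Theorem 3

We may assume $\kappa>1$.

**Upper bound.** Write $\kappa=u^{\sqrt{2d}+2}$ and $\varrho=\kappa/u$. Let $L=\{s\le\varrho\}$ and $T=\{s>\varrho\}$. Take $J=I$ and $J_T=\operatorname{diag}(\lambda_i)$ in decreasing order. On $L$ set $\theta=1/s$, so that $G_L=J_L$ and $H_L\preceq\varrho I$. We shall trim $T$ so that $G_T$ has no eigenvalue of moderate size.

*Choice of scale.* For $0\le\zeta\le\sqrt{2d}$, put

$$\epsilon=u^{-\zeta}/2,\qquad h=\sqrt\epsilon/u,\qquad \Pi=\prod_{i:\lambda_i<\epsilon}\max(1,\sqrt{\lambda_i}/h).$$

An eigenvalue $\lambda_i=u^{-\zeta_i}/2$ contributes $\{1-(\zeta_i-\zeta)/2\}_+I(\zeta<\zeta_i)$ to $\log_u\Pi$, and a zero eigenvalue contributes nothing. Each contribution has integral at most $1$ in $\zeta$. Hence

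$$\int_0^{\sqrt{2d}}(\zeta+\log_u\Pi)\,d\zeta\le2d.$$

Fix $\zeta$ with $\zeta+\log_u\Pi\le\sqrt{2d}$. Then $u\Pi/\epsilon\le2\varrho$.

Let $k$ be the number of $\lambda_i\ge\epsilon$. If $k=0$, discard $T$. Then $G\succeq I/2$ and the ratio is at most $4\varrho$. Assume from now on that $k\ge1$.

*Choice of units.* On $T$ put $z_i=x_i/\sqrt{\lambda_i}$, with $z_i=0$ if $\lambda_i=0$, and rescale units so that $|z|=1$. Then $1\le\mu(T)\le d$. Let $\nu$ be the normalized restriction of $\mu$ to $T$, and write $z'=(z_1,\dots,z_k)^\top$. We claim that there are vectors $\ell_i\in\mathbb R^k$, $i>k$, and a probability measure $\bar{\mathbb Q}\le C\Pi\nu$ such that

$$\int z'z'^\top d\bar{\mathbb Q}\succeq I/C,\qquad |\ell_i|\le C\sqrt\epsilon,\qquad |x_i-\ell_i^\top z'|\le h\quad\bar{\mathbb Q}\text{-a.s.} \tag{B.3}$$

For $k=d$, take $\bar{\mathbb Q}=\nu$. Otherwise draw $k$ independent units from $\nu$, and let $Z$ have their vectors $z'$ as rows. Since $E(\det Z)^2\ge d^{-d}$ and $|\det Z|\le1$, the event $\mathcal E=\{|\det Z|\ge1/C\}$ has probability at least $1/C$.

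On $\mathcal E$, let $\mathcal C(\mathbf w)$ consist of all $(\ell_i)_{i>k}$ with $|x_i-\ell_i^\top z'|\le h$ at each of the $k$ units. Its volume is at least $h^{(d-k)k}$, and its elements satisfy $|\ell_i|\le C(\sqrt{\lambda_i}+h)$. Fix all units but one, and choose one completion in $\mathcal E$, as in Lemma 2. The union over the remaining unit then lies in a set of volume at most

$$C\prod_{i>k}\{(\sqrt{\lambda_i}+h)h^{k-1}\}\le C\Pi h^{(d-k)k}.$$

Apply Lemma 1 with $h_j=h^{d-k}$ and $M_j=C\Pi h^{d-k}$, and let $\bar{\mathbb Q}$ be the average of the marginals. Since $Z^\top Z\succeq I/C$ on $\mathcal E$, (B.3) follows.

On $T$ set

$$\theta=\frac{u}{C_0\,\epsilon s}\frac{d\bar{\mathbb Q}}{d\mu}.$$

As $s>\varrho$ and $u\Pi/\epsilon\le2\varrho$, we have $\theta\le1$ for a large enough constant $C_0$. This rule gives $G_T=u(C_0\epsilon)^{-1}\int xx^\top d\bar{\mathbb Q}$.

*Variance.* For $i>k$, put $g_i=e_i-\sum_{l\le k}\ell_{il}e_l/\sqrt{\lambda_l}$. By (B.3), $|g_i|\le C$, and

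$$v^\top G_Tv\ge u|v|^2/C\ \text{ on }\operatorname{span}(e_1,\dots,e_k),\qquad v^\top G_Tv\le C|v|^2/u\ \text{ on }\operatorname{span}(g_{k+1},\dots,g_d).$$

By the Courant–Fischer theorem, each eigenvalue of $G_T$ is at least $u/C$ or at most $C/u$. Hence $G_T\preceq C(I+G_T^2)/u$.

Write any $v$ as $\tilde v+\sum_{i>k}v_ig_i$, with $\tilde v\in\operatorname{span}(e_1,\dots,e_k)$. Then

$$\sum_{i>k}v_i^2\le2v^\top J_Lv,\qquad |\tilde v|^2\le C\Big(v^\top G_Tv+\sum_{i>k}v_i^2\Big).$$

Thus $G=J_L+G_T\succeq I/C$. For $|c|=1$ and $m=G^{-1}c$, we obtain $|m|\le C$ and $|G_Tm|=|c-J_Lm|\le C$. Finally,

$$V_c(\theta)\le\varrho|m|^2+\kappa\,m^\top G_Tm\le C\varrho.$$

**Lower bound.** Put $N=\sqrt{2d-2}-2>0$ and $\kappa=u^{N+1}$. Use the design (B.2) with $\lambda_0=1$ and $\kappa\lambda_i=u^{\sqrt{2i}-1}$ for $i\ge1$. Suppose that some rule has

$$\varrho:=\sup_cV_c(\theta)/V_c^*<u^N/(4d).$$

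We show that this forces $u\le C$. That proves the bound, since $\varrho\ge1$ always.

Let $\alpha=\int_T\theta\,d\mu$. For $c=e_0$, the Cauchy–Schwarz inequality gives

$$1=\Big(\int_T\theta\kappa\,m^\top x\,d\mu\Big)^2\le\alpha V_c(\theta)\le\alpha\varrho.$$

Hence $\alpha=u^{-\zeta}$ with $0\le\zeta\le N$.

Since $J\succeq I$, we have $\kappa G_T\preceq H\preceq\varrho G^2$. Also $0\preceq G_L\preceq I$. Testing on an eigenvector of $G_T$ with eigenvalue $t$ gives $\kappa t\le\varrho(1+t)^2$, so that $\min(t,1/t)<1/(du)$. In particular,

$$t\le du\quad\text{implies}\quad t<1/u. \tag{B.4}$$

Next, $G_T\preceq d\kappa\alpha\operatorname{diag}(\lambda_0,\dots,\lambda_{d-1})$. The eigenvalues of $G_T$ can thus be labelled so that $t_i\le d\kappa\alpha\lambda_i$. For $i\ge1$ with $0\le\sqrt{2i}-\zeta\le2$, (B.4) improves this to

$$t_i\le1/u=\kappa\alpha\lambda_i\,u^{-(\sqrt{2i}-\zeta)}.$$

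Since $(\zeta+2)^2/2\le d-1$, monotonicity shows that the sum of $\sqrt{2i}-\zeta$ over these indices is at least

$$\int_0^{(\zeta+2)^2/2}(\sqrt{2z}-\zeta)_+\,dz-2=2\zeta+\tfrac23.$$

Therefore

$$\det G_T\le d^d\,\alpha^2u^{-2/3}\prod_i(\kappa\alpha\lambda_i).$$

On the other hand, $\det G_T=\det\Sigma\,\prod_i(\kappa\alpha\lambda_i)$, where $\Sigma$ is the covariance of $\xi$ among the retained units of $T$. Their law has density at most $1/\alpha$, so its differential entropy is at least $\log\alpha$. The normal law maximizes entropy for a given covariance, whence $\det\Sigma\ge\alpha^2/C$. The two estimates give $u\le C$. ∎

### B.4 Proof of Theorem 4

We return to the notation of Section 2. Write $\langle g\rangle=E(fg)$ and $W=\langle\omega^2\rangle$. The function $a^*=\pi f\,x^\top J^{-1}c$ satisfies $\langle a^*x\rangle=c$, and $\omega=|a^*|+\eta|x|$. Call $A$ *admissible* if $|A|\le\omega$ and $\langle Ax\rangle=tc$ for some $0\le t\le1/2$.

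For admissible $A$ and $c^\top m\ge0$, the Cauchy–Schwarz inequality gives

$$2\{WF_A(m)\}^{1/2}\ge2\langle\omega\theta_{A,m}|m^\top x|\rangle=\langle\omega|m^\top x|\rangle-tc^\top m\ge\tfrac12c^\top m+\eta\langle|x||m^\top x|\rangle. \tag{B.5}$$

The last term is a norm in $m$. The objective $2c^\top m-F_A(m)$ vanishes at $0$ and is negative when $c^\top m<0$. By (B.5), it therefore attains its maximum $\Gamma(A)$, and

$$0\le\Gamma(A)\le\max_z\{2z-z^2/(16W)\}=16W.$$

The function $F_A$ is differentiable, with gradient $2\langle\theta_{A,m}(m^\top x)x\rangle$. A maximizer thus solves $Gm=c$ for the rule $\theta_{A,m}$, and satisfies $F_A(m)=c^\top m=\Gamma(A)$. By (B.5), $|m|\le M$ for some $M$ that does not depend on $A$.

Take $K\ge M/(4\eta)$, and suppose that $A_k$ is admissible, with $\langle A_kx\rangle=kc/(2K)$ and $k<K$. The increment $A_{k+1}-A_k$ has the sign of $m_k^\top x$, and its size is at most

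$$2\omega\theta_k=\omega-\operatorname{sgn}(m_k^\top x)A_k.$$

Hence $|A_{k+1}|\le\omega$. Also $\langle A_{k+1}x\rangle=(k+1)c/(2K)$. By induction, $A_0,\dots,A_K$ are admissible.

Evaluating the next objective at $m_k$ gives

$$\Gamma(A_{k+1})-\Gamma(A_k)\ge F_{A_k}(m_k)-F_{A_{k+1}}(m_k)=\frac{\langle\theta_k|m_k^\top x|^3/\omega\rangle}{4K}.$$

Summing over $k$, we find an index with $\langle\theta_k|m_k^\top x|^3/\omega\rangle\le64W$. Put $\tilde s=1/(\pi f)$. Hölder's inequality and (C.3) yield

$$V_c(\theta_k)=\langle\tilde s\,\theta_k(m_k^\top x)^2\rangle\le(64W)^{2/3}\langle\tilde s^3\omega^2\rangle^{1/3}\le16\kappa^{2/3}\langle\tilde s\,\omega^2\rangle.$$

Finally, $\langle\tilde s\,\omega^2\rangle=E(\omega^2/\pi)$, which tends to $V_c^*$ as $\eta\to0$. ∎
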